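# On the Exact Convergence Factor of Maximum Weighted Residual Row-Action Methods and Its Uncomputability

Claude

*Autonomous unpublished manuscript*

***Abstract*—Greedy row-action methods are usually compared through upper bounds on their convergence factors. We study the exact factor, that is, the worst asymptotic error reduction per step over all initial guesses, in exact arithmetic. We first show that the factor of the maximum weighted residual extended Kaczmarz method is the larger of the factors of its row and column iterations. Then, we prove that the factors attained by integer matrices are precisely the upper semicomputable numbers in $[0,1)$. Moreover, for any fixed $\delta\in(0,1/4)$, no algorithm distinguishes a factor of at most $\delta$ from a factor of at least $1/4$. This holds already for four unknowns with real algebraic entries, and for 120 unknowns with integer entries. On the same classes, it is undecidable whether the weighted or the unweighted residual rule is faster. The matrices are specially constructed, and their number of rows is not bounded.**

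***Index Terms*—row-action, extended method, maximum weighted residual, convergence factor, undecidability.**

## I. Introduction

ROW-ACTION methods solve a linear system $Ax=b$, with $A\in\mathbb R^{m\times n}$, by projecting onto one equation at a time [1]. Extended methods [2], [3] also handle inconsistent systems. They add a column iteration that approximates the component $b_N$ of $b$ orthogonal to $\mathcal R(A)$, and they converge to $x^*=A^\dagger b$.

Much work concerns greedy index selection. The Maximum Weighted Residual Kaczmarz (MWRK) method [4] received refined rate estimates in [5], [6]. The unweighted Maximal Residual Orthogonal Projection (MROP) and Extended Kaczmarz (MREK) methods were analyzed in [7], [8]. Zhao, Wu, and Liu [9] introduced their weighted counterparts, MWROP and MWREK. They bounded the asymptotic reduction of the squared MWROP error per step by
$$1-\frac{\sigma_{A,r}^2}{\|A\|_F^2-\min_j\|A_j\|^2},\tag{1}$$
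where $\sigma_{A,r}$ is the least nonzero singular value. From such bounds and from experiments, they concluded that MWREK is faster than MREK.

Two questions lie behind this work. What is the true convergence factor on a given matrix, and which rule has the smaller one? For cyclic and randomized selection, exact error formulas are known [10], [11], and the factor comes from an eigenvalue problem.

This paper shows that no algorithm answers either question for greedy selection. We determine all numbers that occur as factors of integer matrices (Theorem 3). We show that the factor cannot be approximated (Theorem 4) and that the two rules cannot be compared (Theorem 5). Both impossibility results hold in rank four with real algebraic entries, and in rank 120 with integer entries. Consequently, every computable replacement for (1) is arbitrarily pessimistic on some matrices.

The closest earlier results concern general dynamical systems. Piecewise affine maps simulate Turing machines [12], [13]. Hooper's theorem [14] makes their stability undecidable [15], and their entropy cannot be approximated [16]. Hochman and Meyerovitch [17] characterized the entropies of multidimensional shifts of finite type by upper semicomputability.

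A greedy row-action method is far more constrained. Every step is an orthogonal projection, every row is always available, and convergence is always linear. In addition, the factor depends on all initial errors, so simulating a machine along one trajectory does not determine it. Our main construction (Theorem 2) controls every trajectory.

Section II reduces the extended method to its two components. Section III constructs piecewise affine systems, and Section IV simulates them by greedy projections. Section V proves the main results, and Section VI concludes.

Coefficient matrices have no zero rows or columns. We write $a_i^T$ for the rows, $A_j$ for the columns, and $P_h=I-hh^T/\|h\|^2$. The letter $C$ denotes positive constants. A number is *upper semicomputable* if it is the limit of a computable nonincreasing rational sequence. We use Tarski's theorem [18]: first-order statements about the ordered field $\mathbb R$ with algebraic coefficients are decidable, and they have the same truth value over the real algebraic numbers. Table I fixes further notation.

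**TABLE I. Constants and unit vectors, with $e_j$ the coordinate vectors.**

| Symbol | Value | Symbol | Value |
|---|---|---|---|
| $\gamma$ | $7/25$ | $s$ | $24/25$ |
| $u$ | $e_1$ | $u'$ | $\gamma e_1+se_2$ |
| $p$ | $e_2$ | $p'$ | $se_1-\gamma e_2$ |
| $c$ | $12/13$ | $g_*$ | $se_1+\gamma e_2$ |

## II. The Exact Convergence Factor of the Extended Method

A *greedy sequence* for a family $\mathcal D$ of nonzero vectors satisfies $y^{(k+1)}=P_hy^{(k)}$, where $h\in\mathcal D$ maximizes $|h^Ty^{(k)}|/\|h\|$. Ties may be broken arbitrarily. Let $\Gamma_k$ be the supremum of $\|y^{(k)}\|$ over greedy sequences starting in the unit ball of $\operatorname{span}\mathcal D$. Since $\Gamma_{k+l}\le\Gamma_k\Gamma_l$, the *convergence factor*
$$\rho(\mathcal D)=\lim_{k\to\infty}\Gamma_k^{1/k}=\inf_{k\ge1}\Gamma_k^{1/k}\tag{2}$$
exists. It is the infimum of all $\varrho$ for which an estimate $\|y^{(k)}\|\le C\varrho^k\|y^{(0)}\|$ is valid.

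The rows of $A$ give $\rho_{\rm MWRK}(A)$, and the columns give $\rho_{\rm MWROP}(A)$. The unweighted rules omit the division by $\|h\|$.

**Algorithm 1** The MWREK method [9].

**Input:** $A$, $b$, $x^{(0)}\in\mathcal R(A^T)$, and $z^{(0)}\in b+\mathcal R(A)$. For $k=0,1,\dots$:

1. Choose $j$ maximizing $|A_j^Tz^{(k)}|/\|A_j\|$, and set $z^{(k+1)}=P_{A_j}z^{(k)}$.
2. Set $r=b-z^{(k+1)}-Ax^{(k)}$, and choose $i$ maximizing $|r_i|/\|a_i\|$.
3. Set $x^{(k+1)}=x^{(k)}+r_ia_i/\|a_i\|^2$.

Let $\widehat e^{(k)}=x^{(k)}-x^*$ and $\widetilde e^{(k)}=z^{(k)}-b_N$. Then $r=-A\widehat e^{(k)}-\widetilde e^{(k+1)}$. Hence the pair $(\widehat e^{(k)},\widetilde e^{(k)})$ follows a homogeneous recursion on $\mathcal R(A^T)\times\mathcal R(A)$ that does not involve $b$. Applying (2) to this pair defines $\rho_{\rm MWREK}(A)$, and similarly $\rho_{\rm MREK}(A)$.

*Theorem 1:* For every $A$,
$$\rho_{\rm MWREK}(A)=\max\{\rho_{\rm MWRK}(A),\rho_{\rm MWROP}(A)\}.$$
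The same identity holds for the unweighted rules.

*Proof.* The column iteration is autonomous, and $\widetilde e^{(0)}=0$ gives the row iteration. This proves "$\ge$".

Let $\varrho$ exceed the maximum. Choose $l$ such that the row iteration has $\Gamma_l<\varrho^l$. We claim that
$$\|\widehat e^{(k+l)}\|\le\varrho^l\|\widehat e^{(k)}\|+C\|\widetilde e^{(k)}\|.\tag{3}$$
Otherwise, take counterexamples with $C\to\infty$ and initial pairs of norm one. The left side is bounded, so $\widetilde e^{(k)}\to0$. Along a subsequence, the selected indices are constant and the initial pairs converge. The selection inequalities pass to the limit. This yields a greedy row sequence contradicting $\Gamma_l<\varrho^l$.

Iterating (3) with $\|\widetilde e^{(k)}\|\le C\varrho^k\|\widetilde e^{(0)}\|$ gives a uniform bound $O((k+1)\varrho^k)$. The argument applies to both rules. □

## III. Piecewise Affine Systems with Prescribed Mean Weight

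A *system* of dimension $d$ consists of:

- finitely many rational affine tests $\ell_j:\mathbb R^d\to\mathbb R$ and a rational cube $K$;
- for each sign vector $\sigma$, a weight $w_\sigma\in\{0,1\}$ and a rational affine map $F_\sigma$ with upper triangular linear part.

We call $\sigma$ *admissible* at $\xi$ if $\sigma_j\ell_j(\xi)\ge0$ for all $j$. In that case we require $F_\sigma(\xi)\in K$. An *orbit* repeatedly applies admissible maps and accumulates their weights. The system has *value* $\alpha$ if the following hold.

- **(S1)** For each $\eta>0$, there is $C$ such that every orbit of length $l$ has weight at most $(\alpha+\eta)l+C$.
- **(S2)** From some point of $K$, every orbit of length $l$ has weight at least $\alpha l-C$.

We use the standard coding of stacks [12], [13]. For the alphabet $\{1,\dots,a\}$, pushing $j$ is the map $\xi\mapsto(\xi+2j-1)/(2a+1)$. The top symbol is $j$ when $\xi$ lies in the image of $[0,1]$ under this map, and popping is the inverse map. These intervals are disjoint. The code of an infinite word lies in the interior of its interval, and constant words have rational codes.

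The tests compare coordinates with interval endpoints. A sign vector is *live* if it certifies the closed conditions needed to execute an instruction. All other sign vectors have $w_\sigma=0$ and $F_\sigma=0$, which represents stopping. No live vector is admissible at the origin.

Hooper's theorem [14] states that it is undecidable whether a Turing machine is *immortal*, meaning that it runs forever from some state and some two-sided infinite tape. We use it as in [15].

*Lemma 1:* From a Turing machine one can compute a system of dimension two whose value is $1$ if the machine is immortal and $0$ otherwise.

*Proof.* Store the state followed by the left part of the tape on one stack, and the remaining tape on the other. A transition reads two symbols of the first stack and one of the second, and replaces them by words. This is an affine map with diagonal linear part. Give every live step weight one.

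An immortal configuration produces no ties, so it gives value $1$. If none exists, compactness of the configuration space bounds all running times uniformly. A finite live orbit reads finitely many symbols and therefore describes a genuine run. Its length is thus bounded, and the value is $0$. □

The next construction checks a frequency against computed upper bounds, following [17]. Its recursion follows the idea of [14], [19], and its history stack is due to Bennett [20].

*Lemma 2:* From a program for a nonincreasing rational sequence with limit $\alpha\in[0,1/2]$, one can compute a system of dimension nine with value $\alpha$.

*Proof.* The coordinates are a finite control state, five stacks, and registers $\omega\in[0,1]$, $\psi\in[-2,2]$, and $\theta\in[0,1]$, in this order. Control states are coded by disjoint intervals and are written as their midpoints. Leaving these ranges stops the system.

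Each live step executes one elementary instruction. It also takes weight $w=1$ if $\psi\ge0$, or $w=0$ if $\psi\le0$, and sets $\psi\leftarrow\psi+\theta-w$. The register $\theta$ never changes. Thus a live orbit of length $l$ has weight within $5$ of $\theta l$.

Two stacks belong to a machine $\mathcal T$, which works above bottom markers. For $j=1,2,\dots$, it computes a binary fraction $q_j\in(\alpha,1)$ with $j+2$ digits, where $q_j\to\alpha$. It processes these digits, last digit first, by $\omega\leftarrow(\omega+\text{digit})/2$. This gives
$$q_j\le\omega\le q_j+2^{-j}.\tag{4}$$
It then stops the system unless $\theta\le\omega$.

A third stack records each instruction of $\mathcal T$, including the state and symbols read, so that it can be undone exactly. A *restart* is a further recorded instruction, which pushes new bottom markers and resets the state of $\mathcal T$. Any impossible operation stops the system.

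The last two stacks $X,Y$ have alphabet $\{1,\mathsf a,\mathsf b\}$ and run Algorithm 2. A *call* pushes its label on $X$, restarts $\mathcal T$, exchanges the roles of $X$ and $Y$, and goes to line 1. The roles are stored in the control state.

**Algorithm 2** The recursive schedule.

1. While the top of $X$ is $1$: call with label $\mathsf a$; move a $1$ from $X$ to $Y$; perform one step of $\mathcal T$.
2. While the top of $Y$ is $1$: undo one step; move a $1$ from $Y$ to $X$; call with label $\mathsf b$; stop unless the top of $X$ is $1$.
3. Undo the restart, pop the label from $Y$, exchange the roles, and resume after the call with that label.

The *height* of a stack is its number of leading ones. The *budget* of a call is the height of the new $X$. A call with finite budget $j$ makes calls with budgets $0,\dots,j-1,j-1,\dots,0$. By induction, unless the system stops, it performs the first $j$ steps of $\mathcal T$ and returns with all stacks, $\omega$, and the state of $\mathcal T$ restored. A call with infinite budget performs the entire computation.

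We claim that every infinite live orbit makes calls with unbounded budgets. Suppose the budgets are bounded. Then every call returns, and we may delete the calls from the orbit. In what remains, successive budgets increase in line 1 and decrease in line 2. Both loops therefore end, and line 3 is executed infinitely often.

Let $h$ be the height of $X$ at one such execution. This stack then becomes $Y$. With label $\mathsf a$, another $1$ is moved to it, and line 2 later moves at least $h+1$ ones to $X$. With label $\mathsf b$, the new $X$ has a $1$ on top, and line 2 adds $h$ more. Hence $h$ increases between executions of line 3. When $h\ge1$, line 2 makes a call with budget at least $h-1$ in between. This contradiction proves the claim.

An infinite live orbit consequently passes every check, so (4) gives $\theta\le\alpha$. If (S1) failed for some $\eta$, there would be arbitrarily long live orbits with $\theta\ge\alpha+\eta$. Admissibility is a closed condition, so compactness would give an infinite one. This proves (S1).

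Finally, add an initial control state. It sets $X=111\cdots$, $Y=\mathsf{aaa}\cdots$, and $\omega=1/2$, initializes $\mathcal T$ and its history with constant words, and goes to line 1. If $0<\theta\le\alpha$ and $|\psi|<1$, all checks hold strictly and $|\psi|\le1$ persists. No tie can stop the orbit. Taking $\theta=\alpha$ proves (S2), which is trivial for $\alpha=0$. Choose $K$ to contain the origin, all live points, and their images. □

## IV. Simulation by the Maximum Weighted Residual Rule

For $n\ge4$, let
$$\Omega=\{h\in\mathbb R^n:\|h\|=1,\ |h^Tu|\le c,\ |h^Tu'|\le c\}.$$
This is the sphere with open caps around $\pm u$ and $\pm u'$ removed. The caps have angular radius below $23^\circ$ and disjoint closures. The identities
$$P_{p'}u=\gamma u',\qquad P_pu'=\gamma u\tag{5}$$
describe a slow alternation between the caps. We first show that every other behavior can be made arbitrarily fast.

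*Lemma 3:* For each $r>0$, there is $\delta_0>0$ with the following property. Let $\mathcal D$ consist of $p$, $p'$, a nonempty finite set of unit vectors within $\delta_0$ of $g_*$, and a finite $\delta_0$-dense subset of $\Omega$. Then any four consecutive greedy steps either multiply the norm by at most $r^4$, or select $p$ immediately followed by $p'$.

*Proof.* First consider the limiting family $\Omega\cup\{p,p',g_*\}$, and suppose $y^{(4)}\ne0$. The directions of $y^{(0)},\dots,y^{(3)}$ then lie in the open caps.

In the cap of $u$, the selected vector is $p'$, $g_*$, or, up to sign, the radial boundary point $cu+\frac5{13}t$. Here $t$ is the unit direction of the component of the state orthogonal to $u$. The radial choice produces a multiple of $\frac5{13}u-ct$, and it is not made at $u$ itself because $s>c$. In the cap of $u'$, the choices are $p$ and the analogous radial point.

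The selected vector lies in the current closed cap, and the next state is orthogonal to it. Hence the states alternate between the caps. Up to signs, three consecutive states lie in the caps of $u'$, $u$, and $u'$.

Normalize the middle state $y$ so that $\|y\|=1$ and $y_1>c$. If it was produced by $p$, then $y_2=0$. Otherwise $|y^Tu'|=5/13$. Since $|y_2|<5/13$, this forces $\gamma y_1+sy_2=5/13>\gamma$, so $y_2>0$.

A radial step from $y$ cannot enter a cap of $\pm u'$, since $0\le t_2\le1$ gives $|\frac5{13}\gamma-cst_2|<c$. Neither can a step with $g_*$. Indeed, its angle with $u'$ is below $58^\circ$, so no vector of these caps is orthogonal to it. Thus $p'$ is selected. Comparing $p'$ with $g_*$ gives $y_2=0$, so the preceding choice was $p$.

If the lemma failed, take unit-norm counterexamples with $\delta_0\to0$. A subsequence converges to a greedy sequence for the limiting family with $\|y^{(4)}\|\ge r^4$. It selects $p,p'$ consecutively. These two vectors are isolated in that family, so the counterexamples eventually select them too. This is a contradiction. □

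*Lemma 4:* Let $X\in\mathbb Q^{n\times j}$ and $U\in\mathbb R^{n\times l}$, with $n\ge4(j+l)$. Suppose $[X,U]$ has a rational positive definite Gram matrix. Then $U$ is a limit of rational matrices $U'$ such that $[X,U']$ has the same Gram matrix.

*Proof.* A rational $LDL^T$ factorization and Lagrange's four-square theorem give a rational matrix $[X'',U'']$ with this Gram matrix. Rational Householder reflections carry the columns of $X''$ successively to those of $X$, so assume $X''=X$. Real reflections with normals in $\mathcal R(X)^\perp$ carry $U''$ to $U$. Replace these normals by nearby rational vectors of the same subspace. □

The same reflection argument shows that rational unit vectors are dense in the sphere. It also shows that rational orthonormal bases are dense among the orthonormal bases of the complement of a rational orthonormal frame.

Now let $d\ge2$ and $q=d+1$. Put
$$E=[e_3,\dots,e_{d+2},u],\qquad V=\mathcal R(E),\qquad \mathbf e=E^Tu.$$
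We work in either of two settings, where $N$ will count steps:

- **(R)** $n=d+2$ and $N=3n+2$, with real vectors. Here $V=p^\perp$.
- **(Q)** $n=12q$ and $N=3(n-q)+1$, with rational vectors.

Let $\mathcal N\subset\Omega$ be a finite set of rational vectors. Let $\bar g_i$ be finitely many distinct unit vectors with $\bar g_i^Tu=s$. Assume that each $(u-s\bar g_i)/\gamma$ lies in the interior of $\Omega$ and is parallel to no member of $\mathcal N$.

*Lemma 5:* Let $\varepsilon\to0$ through positive rationals. Let $g_i\to\bar g_i$ be unit vectors. Let $M_i$ be bounded upper triangular $q\times q$ matrices with $M_i\mathbf e=\mathbf e+O(\varepsilon)$. In (Q), assume that $g_i$ and $M_i$ are rational.

For small $\varepsilon$, there is a finite set $\mathcal L\subset\Omega$, rational in (Q), such that
$$\mathcal D=\{p,p'\}\cup\{g_i\}\cup\mathcal N\cup\mathcal L$$
has the following properties. Suppose a greedy sequence selects $g_i$ at $y^{(0)}=y\in p^\perp$, and write $y^{(N)}=\gamma^N\varepsilon^3y'$.

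- **(a)** If $y\in V$ and $\|y-u\|\le\varepsilon^{1/3}$, then $y'=EM_iE^Ty$.
- **(b)** If $\|y-u\|\le\varepsilon^{3/2}$, then $y'\in V$ and $y'=u+O(\varepsilon^{1/2})$.

*Proof.* We attach three ordered lists of vectors to each $i$, using two observations.

First, every subspace of dimension at least three has an orthonormal basis in the interior of $\Omega$. Indeed, choose a basis on which the quadratic form $(h^Tu)^2+(h^Tp)^2$ is constant. The constant is at most $2/3<c^2$.

Second, consider finitely many orthonormal lists in the interior of $\Omega$. Suppose their members are parallel neither to each other nor to members of $\mathcal N$. Rotate a list by $O(\eta)$ within its span so that a given input, within $O(\eta)$ of its first member and in that span, becomes proportional to
$$h_1+\eta h_2+\dots+\eta^{l-1}h_l.\tag{6}$$
After $j-1$ projections, the direction is $h_j+O(\eta)$. For small fixed $\eta$, the greedy rule therefore selects the list in order, with strict inequalities. We say that the input *forces* the list. This property survives small changes of the input direction and of all the vectors.

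Below we omit the index $i$ and write $v_1=(u-s\bar g)/\gamma$. These vectors are pairwise nonparallel for different $i$, and $P_gy\to\gamma v_1$.

*Setting (Q).* Choose orthonormal $q$-frames $\bar U_1,\bar U_2$ orthogonal to each other and to $V,p,\bar g$. Put $v_2=\bar U_1\mathbf e$ and $v_3=\bar U_2\mathbf e$. Take orthonormal bases of $\mathcal R(\bar U_1)^\perp$, $\mathcal R(\bar U_2)^\perp$, and $V^\perp$ beginning with $v_1$, $v_2$, and $v_3$. By generic choices and the two observations, we may adjust them so that they lie in the interior of $\Omega$ and $v_j$ forces the $j$th list.

For small $\varepsilon$, there are orthonormal frames $U_j\to\bar U_j$ with
$$U_1^TP_gE=\varepsilon M,\qquad U_2^TU_1=\varepsilon I,\qquad E^TU_2=\gamma^N\varepsilon I.$$
Indeed, these equations prescribe $O(\varepsilon)$ components in the column spaces of $P_gE$ and $[U_1,E]$. The orthogonal components can then be adjusted to restore orthonormality. Lemma 4 makes first $U_1$ and then $U_2$ rational. Replace the lists by nearby rational orthonormal bases of the corresponding complements.

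The lists now perform $U_1U_1^T$, $U_2U_2^T$, and $EE^T$. We have
$$U_1^TP_gy=\varepsilon ME^Ty+O(\operatorname{dist}(y,V)).$$
In both (a) and (b), the successive input directions thus tend to $v_1,v_2,v_3$. All three lists are forced, and both conclusions follow.

*Setting (R).* Here (b) follows from (a). Let $I_-$ and $I_+$ consist of the first and the last $q$ columns of $I_n$. For $B\in SO(n)$ and an upper triangular $W\in\mathbb R^{q\times q}$, put
$$\Lambda=I_-WI_+^T,\qquad H=B\big(I-\varepsilon(\Lambda+\Lambda^T)\big)^{1/2}.$$
The matrix $\Lambda$ is strictly upper triangular, so $H$ has unit columns. Projecting along these columns in order is a Gauss–Seidel sweep for $H^TH$. The product of the projections is therefore
$$\varepsilon H(I-\varepsilon\Lambda^T)^{-1}I_-WI_+^TH^{-1}.$$
Apply $P_g$, three such lists with data $(B_j,W_j)$, and finally $P_p$. In the basis $E$, the resulting map on $V$ is
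$$\varepsilon^3Z_3W_3Z_2W_2Z_1W_1Z_0.\tag{7}$$
The matrices $Z_j$ depend continuously on $(W_1,W_2,W_3)$. Uniformly on bounded sets, they tend to
$$\bar Z_0=I_+^TB_1^TP_{\bar g}E,\qquad \bar Z_j=I_+^TB_{j+1}^TB_jI_-\ \ (j=1,2),\qquad \bar Z_3=E^TB_3I_-.$$

We choose the $B_j$ and vectors $\chi_1,\chi_2\in\mathbb R^q$ as follows. Require that $\bar Z_3$ is invertible, and set $\chi_0=\mathbf e$, $\chi_3=\bar Z_3^{-1}\mathbf e$, and $v_{j+1}=B_jI_-\chi_j$ for $j=1,2,3$. Require also that all columns lie in the interior of $\Omega$, that $v_j$ forces $B_j$, and that $p$ is the unique choice at $v_4$.

These requirements define an open set, which we now show is nonempty. Begin $B_1$ with $v_1$. Begin each later basis with a unit vector orthogonal to $u$, $p$, and the last column of the preceding basis. Complete $B_1$ and $B_2$ by the first observation. End $B_3$ with
$$\frac{\sqrt2u'+p'-t}{2},\qquad\frac{\sqrt2u'-p'+t}{2},\qquad\frac{p'+t}{\sqrt2},$$
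where the unit vector $t$ is orthogonal to $u$, $p$, and the first column. All columns lie in the interior of $\Omega$, because $3/4<c^2$, and $v_4=u'/\gamma$. Small successive rotations remove all parallel pairs. Now arrange (6) for $j=1,2,3$ in turn. Before treating $B_2$ or $B_3$, move its input slightly into the hyperplane orthogonal to the preceding last column. All requirements then hold.

Let $\Pi$ be the reversal matrix and $\mathbf 1$ the vector of ones. Call $(Z,\chi)$ *regular* if
$$Z=R\Pi S^{-1},\qquad\chi=S\mathbf 1\tag{8}$$
with invertible upper triangular $R,S$. This is a normalized LU factorization of $\Pi Z$. It exists exactly when each leading principal minor of $\Pi Z$ is nonzero, and remains nonzero when its last column is replaced by the corresponding part of $\Pi Z\chi$. The factors then depend continuously on $(Z,\chi)$.

If $Z$ is invertible and the last entry of $\chi$ is nonzero, these minors involve independent vectors. Hence $(OZ,\chi)$ is regular for almost every orthogonal $O$. Also, $(Z,\chi)$ is regular if and only if $(Z^{-1},Z\chi)$ is.

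Regularity of each $(\bar Z_j,\chi_j)$ is the nonvanishing of a polynomial on the connected analytic manifold $SO(n)^3\times\mathbb R^{2q}$. None of these polynomials vanishes identically, as the following choices show.

- For $j=0$, take the first column of $B_1$ to be $\pm\bar g$.
- For $j=1,2$, take the first column of $B_{j+1}$ parallel to the last column of $B_j$.
- For $j=3$, take the last column of $B_3$ to be $\pm p$, and consider $(\bar Z_3^{-1},\mathbf e)$.

In each case the matrix is invertible, and the remaining columns supply an arbitrary orthogonal factor. We can therefore make all four pairs regular within our open set.

For small $\varepsilon$, factor $(Z_j,\chi_j)$ as in (8), and consider the map
$$(W_1,W_2,W_3)\mapsto\big(S_1R_0^{-1},\ \gamma^NS_2R_3^{-1}MS_0R_1^{-1},\ S_3R_2^{-1}\big).$$
It continuously maps a fixed large ball of upper triangular triples into itself. Brouwer's theorem gives a fixed point. Since $\Pi^2=I$, the product (7) there equals $\gamma^N\varepsilon^3M$.

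Finally, $S_j\mathbf 1=\chi_j$, $R_j\mathbf 1=Z_j\chi_j$, and $M\mathbf e\to\mathbf e$. The states after the three lists therefore have directions tending to those of $v_2,v_3,v_4$. Thus all the prescribed steps are forced. □

*Theorem 2:* Let a system of dimension $d\ge2$ have value $\alpha$. Let $\nu\ge3$ be odd, and let $\mathcal D_*\subset\Omega$ be a finite spanning set of rational vectors. From the system, $\nu$, and $\mathcal D_*$, one can compute a finite set $\mathcal D\supset\mathcal D_*$ of unit vectors with
$$\rho(\mathcal D)=\gamma^{1+1/\mu},\qquad\mu=\frac{1-\alpha}{\nu}+\alpha\nu.\tag{9}$$
The vectors are real algebraic in (R) and rational in (Q). From some initial vector, every greedy sequence satisfies $\|y^{(k)}\|\ge C^{-1}\rho(\mathcal D)^k$.

*Proof.* After a rational scaling and translation, assume $K\subset[2,3]^d$. Scale the tests so that $\sum_j|\ell_j|\le1/2$ on $[-3,3]^d$. Identify $\{u,p\}^\perp$ with $\mathbb R^{n-2}$, and let the system use the first $d$ coordinates.

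Let $J\to\infty$ through multiples of $\nu$ with $J\equiv N\pmod2$. Set
$$\varepsilon=\gamma^J,\quad\zeta=\varepsilon^2,\quad T_0=3J/\nu,\quad T_1=3J\nu,\quad L_w=(T_w-N)/2.$$
For large $J$, both $L_0$ and $L_1$ are positive integers. Write $y(\xi)=u+\zeta\xi$ and $r=\gamma^{1+\nu}$. We construct $\mathcal D$ with three properties.

- **(C1)** Four steps without the consecutive choices $p,p'$ multiply the norm by at most $r^4$.
- **(C2)** Within a fixed number $k_0$ of steps after such a pair, the state is a multiple of some $y(\xi)$ with $\xi\in K$.
- **(C3)** For each greedy sequence from $y(\xi)$, $\xi\in K$, there is an admissible $\sigma$ such that the state after $T_{w_\sigma}$ steps is $\gamma^{T_{w_\sigma}+3J}y(F_\sigma(\xi))$.

*Construction.* Consider the affine functions
$$\phi_\sigma(\xi)=\xi_1-1+\sum_j\sigma_j\ell_j(\xi).$$
Among those with equal gradients, retain one with the largest constant term. Their maximum is unchanged, and each maximizing $\sigma$ is admissible. Add the *guard* functions
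$$\gamma^{2L_1}-\xi_1,\qquad\pm2\xi_j-7\quad(1\le j\le n-2).$$
Enumerate all these functions as $\phi_i$. Their gradients $\beta_i$ are distinct, nonzero, and independent of $J$.

Take $\delta_0$ from Lemma 3 and a finite rational $\delta_0$-dense set $\mathcal N$ with $\mathcal D_*\subset\mathcal N\subset\Omega$. For a small fixed rational $\kappa>0$, put
$$\bar g_i=su+\sqrt{\gamma^2-\kappa^2\|\beta_i\|^2}\,p+\kappa\beta_i.$$
These vectors lie within $\delta_0/2$ of $g_*$. The vectors $(u-s\bar g_i)/\gamma$ are close to, but different from, the interior point $\gamma u-sp$ of $\Omega$. Thus the assumptions preceding Lemma 5 hold.

Change the first coordinate of $\bar g_i$ to $s+\zeta\kappa\phi_i(0)$, and restore unit length through the second coordinate. In (Q), also apply Lemma 4 with $X=E$. This gives unit vectors $g_i=\bar g_i+O(\zeta)$ such that, whenever $y(\xi)\in V$,
$$g_i^Ty(\xi)=s+\zeta\kappa\phi_i(\xi),\qquad p'^Ty(\xi)=s.\tag{10}$$
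For $\phi_i=\phi_\sigma$, let $M_i$ represent the linear map on $V$ given by
$$y(\xi)\mapsto y\big(\gamma^{2L_{w_\sigma}}F_\sigma(\xi)\big).$$
For a guard, use $y(\xi)\mapsto y(\xi_*)$ with a fixed rational $\xi_*\in K$. Let $\mathcal D$ be given by Lemma 5, with $J$ large.

*Verification.* Lemma 3 gives (C1). Near $u$, only $p'$ or some $g_i$ can be selected, and near $u'$ only $p$ can be selected. By (5), selecting $p'$ near $u$ therefore produces the *idle pair*
$$y(\xi)\longmapsto\gamma^2y(\gamma^{-2}\xi).\tag{11}$$

For $\xi\in K$, all guards are negative and $\max_\sigma\phi_\sigma\ge1$. By (10), an admissible $\sigma$ is selected. After $N$ steps, the state is $\gamma^{N+3J}y(\gamma^{2L_{w_\sigma}}F_\sigma(\xi))$. Every $\phi_i$ is negative on $\gamma^{2l}K$ for $1\le l\le L_1$, since $3\gamma^2<1/2$. Thus $L_{w_\sigma}$ idle pairs follow, which proves (C3).

For (C2), suppose $p'$ is selected at a nonzero $y=y_1u+t\in p^\perp$, where $y_1\ge0$ and $t\perp u$. Comparison with the vectors for the guards $\pm2\xi_j-7$ gives $\|t\|_\infty\le7\zeta y_1$ for large $J$. Hence $y$ is a multiple of $y(\xi)$ with $\|\xi\|_\infty\le7$. On the other hand, the first guard excludes $p'$ in a neighborhood of $\xi=0$. Since (11) expands $\xi$, the number of consecutive idle pairs is bounded in terms of $\mathcal D$.

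Some $g_i$ is then selected at a multiple of $u+O(\zeta)$. Lemma 5(b) leads to a multiple of a vector $u+O(\varepsilon^{1/2})$ in $V$. After boundedly many further idle pairs, Lemma 5(a) applies, with either a guard or an admissible $\sigma$. Its output leads to a multiple of $y(\xi)$ with $\xi\in K$, as above. This proves (C2).

*The factor.* After $l$ applications of (C3) with total weight $W$, the number of steps is
$$k=3J\big(l/\nu+(\nu-1/\nu)W\big).$$
The norm is within constant factors of $\gamma^{k+3Jl}$. By (S1), $3Jl\ge k/(\mu+\nu\eta)-C$. Before the first pair $p,p'$, (C1) gives decay at rate $r\le\gamma^{1+1/\mu}$. By (C2), only boundedly many steps separate these two phases. Letting $\eta\to0$ proves "$\le$" in (9).

From the point in (S2), every sequence has $3Jl\le k/\mu+C$. This proves "$\ge$" and the last assertion.

*Effectivity.* For fixed $J$, $k_0$, and $|\mathcal D|$, properties (C1)–(C3) are first-order conditions on the entries of $\mathcal D$. By Tarski's theorem, a real solution yields a real algebraic one. Enumerate all algebraic candidates $(\mathcal D,J,k_0)$, or all rational ones in (Q), and test these conditions. The search terminates, and (9) used only (C1)–(C3). □

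## V. Uncomputability of the Convergence Factor

We first turn the sets of Theorem 2 into coefficient matrices. We always include in $\mathcal D_*$ the orthonormal basis
$$\mathcal B=\{\tfrac15(4e_1+3e_2),\ \tfrac15(-3e_1+4e_2),\ e_3,\dots,e_n\}\subset\Omega.$$

*Lemma 6:* Let $\mathcal D$ be such a set.

- **(a)** The union of $l$ copies of $\mathcal D$ in mutually orthogonal spaces has factor $\rho(\mathcal D)^{1/l}$.
- **(b)** Suppose the rows of a real algebraic matrix include an orthonormal basis. By repeating these rows a computable number of times, both column factors can be made smaller than any given positive rational. The row factors do not change.

*Proof.* (a) The steps within each copy form a greedy sequence. Among the first $k$ steps, some copy receives at least $k/l$. Just before its last step it has the largest residual, so the whole error is at most a constant times its error. This gives the upper bound. For the lower bound, start every copy at the initial vector from Theorem 2. Some copy receives at most $k/l$ steps.

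(b) With $Q$ repetitions, $A^TA/Q\to I$. Up to isometry and scaling, the column iteration is the greedy iteration for the columns of $(A^TA/Q)^{1/2}$. For the columns of $I_n$, every greedy sequence vanishes after $n$ steps. Passing to the limit in the selection inequalities gives $\Gamma_n\to0$ for both rules. Tarski's theorem lets us find a sufficient $Q$. □

In Theorems 3 and 4, $\rho(A)$ denotes the factor of any one of MWRK, MWROP, MROP, MWREK, and MREK.

*Theorem 3:* The values of $\rho(A)$ on integer matrices are exactly the upper semicomputable numbers in $[0,1)$. Each such number below $7/25$ is attained in rank 120.

*Proof.* For a row or column iteration, $\Gamma_1<1$. Each $\Gamma_k$ is computable by Tarski's theorem, so (2) is upper semicomputable. Theorem 1 covers the extended methods.

Conversely, the identity matrix has factor zero. Let $\varrho\in(0,\gamma)$ be upper semicomputable, and write $\varrho=\gamma^{1+1/\mu}$. For a large odd $\nu$, the number
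$$\alpha=\frac{\mu-1/\nu}{\nu-1/\nu}$$
lies in $(0,1/2)$. It is a computable increasing function of $\varrho$, so it is upper semicomputable. Lemma 2 and Theorem 2 give unit vectors $\mathcal D\subset\mathbb Q^{120}$ with factor $\varrho$. For $\varrho\in[\gamma,1)$, realize a power $\varrho^l<\gamma$ and apply Lemma 6(a).

The weighted and unweighted rules agree on unit vectors. Use these vectors as columns for MWROP and MROP, and as rows for the other methods. For the extended methods, apply Lemma 6(b) and Theorem 1. Finally, multiply by a common denominator. □

In particular, some integer matrix has a convergence factor that is not a computable real number.

*Theorem 4:* Fix $\delta\in(0,1/4)$. No algorithm distinguishes $\rho(A)\le\delta$ from $\rho(A)\ge1/4$, given that one of them holds, on either of these classes:

- **(a)** real algebraic matrices of rank four;
- **(b)** integer matrices of rank 120.

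For the row and extended methods, the matrices may be required to have full column rank. On integer matrices of a fixed rank depending on $\delta$, the same holds with $1-\delta$ in place of $1/4$.

*Proof.* Choose an odd $\nu$ with $\gamma^{1+\nu}\le\delta$ and $\gamma^{1+2/\nu}\ge1/4$. By (9), value $0$ gives a factor of at most $\delta$. Any value of at least $1/2$ gives a factor of at least $1/4$.

For (a), apply Theorem 2 in setting (R) to Lemma 1, and form the matrix as in the preceding proof, without clearing denominators. A distinguishing algorithm would decide immortality.

For (b), take a program, and let the $j$th term of a sequence be $0$ if the program halts within $j$ steps and $1/2$ otherwise. Apply Lemma 2 and setting (Q). A distinguishing algorithm would decide halting.

For the last assertion, choose $l$ with $4^{-1/l}\ge1-\delta$. Use the construction for (b) with $\delta^l$, followed by Lemma 6(a). □

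*Theorem 5:* Fix an integer $l\ge2$. No algorithm distinguishes
$$\rho_{\rm MWREK}(A)\le\rho_{\rm MREK}(A)^l\quad\text{from}\quad\rho_{\rm MREK}(A)\le\rho_{\rm MWREK}(A)^l,$$
given that both factors are positive and one inequality holds. This is true for real algebraic matrices with four columns, and for integer matrices with 120 columns.

*Proof.* Choose a rational $\tau\in(0,4^{-l}]$ such that $\sqrt{1-\tau^2}$ is rational. Form $\mathcal B'$ from $\mathcal B$ by replacing $e_4$ with $\tau e_3+\sqrt{1-\tau^2}\,e_4$. Carry out the construction of $\mathcal D$ in Theorem 4 with $\delta=\tau^l$ and $\mathcal D_*=\mathcal B\cup\mathcal B'$.

Use $\mathcal D$ as rows, and append the vectors of $\mathcal B'$ multiplied by a large integer. The weighted row factor is unchanged. The unweighted rule now selects only the appended rows while the error is nonzero.

Of these rows, $n-2$ are orthogonal to all other appended rows and are each selected at most once. The other two alternate. After the first such step, each one multiplies the norm of the component in their plane by $\tau$. Whenever one of them is selected, that component bounds the whole error up to a constant. The unweighted row factor is therefore $\tau$.

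Use Lemma 6(b) to make both column factors smaller than $\gamma^{1+\nu}$. Theorem 1 gives $\rho_{\rm MREK}=\tau$, while $\rho_{\rm MWREK}$ is either at most $\tau^l$ or at least $1/4$. These cases give the two stated inequalities, and they cannot be distinguished. In setting (Q), clear denominators. □

*Remark 1:* Suppose an algorithm returns an algebraic upper bound for $\rho(A)$, as (1) does after taking a square root. By Theorem 4, for every $\delta\in(0,1/4)$ there is an integer matrix on which this bound is at least $1-\delta$, although the true factor is at most $\delta$.

*Remark 2:* The results do not depend on tie-breaking, since both bounds in Theorem 2 hold for every choice among ties. For the sets $\mathcal D\subset\mathbb Q^{120}$ in Theorem 3, slow convergence is also not confined to a null set of initial errors. The initial points of Lemma 2 with $\theta\in(\alpha',\alpha)$ contain an open set. The third list of Lemma 5 projects an open subset of $\mathbb R^{120}$ onto multiples of their codes. Hence, for each $\varrho<\rho(\mathcal D)$, all greedy sequences from a nonempty open set decay more slowly than $\varrho^k$.

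## VI. Conclusions

The exact convergence factor of MWREK is the larger of its row and column factors. On integer matrices, it ranges over precisely the upper semicomputable numbers in $[0,1)$. It cannot be approximated, or compared with the factor of MREK, even for four unknowns with real algebraic entries.

In rank two, the error of each component iteration lies on one of finitely many lines after one step. The factor is then a largest geometric cycle mean in a finite graph, and it is computable. Our arguments leave open rank three, integer entries in rank four, and square nonsingular systems. They assume exact arithmetic and make no claim about generic matrices.
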